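\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Haxw}{\mathcal{H}_{\mathcal{AXW}}}
\newcommand{\Haxz}{\mathcal{H}_{\mathcal{AXZ}}}
\newcommand{\Hw}{\mathcal{H}_{\mathcal{W}}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Rates for Kernel Proximal Causal Learning:\\ A Short Proof from the Normal Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence rate that Mastouri et al.\ (2021) obtained for their two-stage kernel estimator of causal effects from proxies of a hidden confounder. We give a self-contained proof of about a page and a half, for the whole range of parameters. A single lemma on ridge regression with inexact features is applied once to each stage. The lemma follows from the normal equation, the variance of a sample mean, and Markov's inequality. It needs no intermediate estimator, no expansion of an empirical inverse, and no exponential inequality, and it bounds the excess risk and the RKHS error together. The same identity proves the rate for the moment restriction estimator of that paper in a few more lines.
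\end{abstract}

\section{Introduction}

When a treatment and an outcome share an unobserved cause, regressing one on the other does not recover the treatment effect. The effect can still be identified if two sufficiently informative proxies of that cause are recorded: it is then an average of a \emph{bridge function}, which solves an integral equation \citep{miao2018}. \citet{mastouri2021} introduced two kernel estimators of this function. Kernel Proxy Variable (KPV) runs two ridge regressions, the first of which supplies the features for the second. Proxy Maximum Moment Restriction (PMMR) minimizes a kernelized moment criterion. Their principal guarantee, Theorem~2 of that paper, is the excess risk rate of KPV as a function of the two sample sizes. Their Theorem~3 is the rate of PMMR.

The original proof for KPV adapts the analyses of distribution regression by \citet{szabo2016} and of kernel instrumental variable (IV) regression by \citet{singh2019}. These rest in turn on the ridge regression bounds of \citet{smale2007} and \citet{caponnetto2007}. A related proximal estimator is studied by \citet{singh2020}, and the guarantees for KPV and PMMR are reviewed by \citet{bozkurt2025}. For kernel IV, \citet{meunier2024} and \citet{baquet2026} obtain rates in the strong $L_2$ norm under link conditions, building on the theory of vector-valued spectral regularization. Shorter arguments are known for a single ridge regression with exact features, notably those of \citet{lin2017} and \citet{mourtada2022}. Neither treats estimated features.

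In this work, we prove the KPV theorem without using any earlier learning bound. We write the normal equation of the estimator with the \emph{population} covariance on the left. The sampling error and the error in the features then appear on the right, as one perturbation acting on the estimator itself. Under the source condition this perturbation is small enough to be absorbed. Section~\ref{sec:rates} states the results and compares the argument with its predecessors. The complete proof of the main theorem is in Appendices~\ref{app:lemma}--\ref{app:stage2}.

\section{Background}

\subsection{The Proxy Setting}

Let $A$ be the treatment, $Y\in\R$ the outcome, $X$ the observed covariates, and $Z$, $W$ the two proxies. A bridge function is a solution $h$ of
\begin{equation}\label{eq:bridge}
\E[Y\mid A,X,Z]=\E[h(A,X,W)\mid A,X,Z].
\end{equation}
Under conditional independence and completeness conditions, the causal effect $\E[Y\mid do(A=a)]$ equals $\beta(a):=\E[h(a,X,W)]$; see \citet[Section 2.1]{mastouri2021}. Those conditions give $\beta$ its meaning and play no part in the rates.

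\subsection{Kernels and Operators}

We write $\phi$ for the feature map of each variable, and $\phi(a,x,z)=\phi(a)\otimes\phi(x)\otimes\phi(z)$ for that of the tensor product reproducing kernel Hilbert space (RKHS) $\Haxz$. The space $\Haxw$ is defined likewise. We identify $v\otimes u$ with the operator $f\mapsto\langle u,f\rangle v$. The norm $\|\cdot\|$ of an operator is its Hilbert--Schmidt norm, so that $\|v\otimes u\|=\|v\|\|u\|$ and $\|MN\|\le\|M\|_{\rm op}\|N\|\le\|M\|\|N\|$.

Let $\mu_{W|a,x,z}=\E[\phi(W)\mid a,x,z]$ and
\[
\psi(a,x,z)=\phi(a)\otimes\phi(x)\otimes\mu_{W|a,x,z}\in\Haxw .
\]
By the reproducing property, $\langle f,\psi(a,x,z)\rangle=\E[f(a,x,W)\mid a,x,z]$ for $f\in\Haxw$. The risk and the two covariance operators are
\begin{gather*}
\tilde R(f)=\E\big[(Y-\langle f,\psi(A,X,Z)\rangle)^2\big],\\
T_1=\E[\phi(A,X,Z)\otimes\phi(A,X,Z)],\qquad T_2=\E[\psi(A,X,Z)\otimes\psi(A,X,Z)].
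\end{gather*}

\subsection{Assumptions for Estimation}

\begin{assumption}[Boundedness]\label{ass:bounded}
The RKHSs are separable, and the feature map of each variable is measurable with norm at most $\kappa$. Also $|Y|\le c_Y$ almost surely.
\end{assumption}

\begin{assumption}[Stage 1]\label{ass:one}
There is a Hilbert--Schmidt operator $C:\Haxz\to\Hw$ with $\mu_{W|A,X,Z}=C\phi(A,X,Z)$ almost surely. For some $c_1\in(1,2]$ and some Hilbert--Schmidt $G_1$, we have $C^*=T_1^{(c_1-1)/2}G_1$.
\end{assumption}

\begin{assumption}[Stage 2]\label{ass:two}
The risk $\tilde R$ has a minimizer $\eta$ in $\Haxw$ of the form $\eta=T_2^{(c_2-1)/2}G_2$, with $c_2\in(1,2]$ and $G_2\in\Haxw$. The eigenvalues of $T_2$ satisfy $l_k\le\beta_2k^{-b_2}$, with $b_2>1$.
\end{assumption}

These are implied by the hypotheses of Theorem~2 of \citet{mastouri2021}, namely their Assumptions 5--7 and 12--15. We do not need their characteristic kernel or their lower bound on the eigenvalues.\footnote{We read that paper as its proofs require. Its Theorem~2 omits the minus sign in the exponent of $\lambda_1$; the value used in its proof, from its Theorem~5, is of order $m_1^{-1/(c_1+1)}$. Its eigenvalue condition has $l_kk^{-b_2}$ for $l_kk^{b_2}$, and its Stage~1 source condition has $c_2\in(1,2]$ for $c_1\in(1,2]$. That condition identifies $C$ with $C^*$ as a tensor. Our $T_2$ is the covariance operator in its excess risk identity (its Proposition~5).}

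\section{Convergence Rates}\label{sec:rates}

\subsection{Kernel Proxy Variable (KPV)}

\textbf{Stage 1.} Given an i.i.d.\ sample $\{(a_i,x_i,z_i,w_i)\}_{i=1}^{m_1}$, minimize over Hilbert--Schmidt operators:
\begin{equation}\label{eq:stage1}
\wh C=\argmin_{M}\ \frac1{m_1}\sum_{i=1}^{m_1}\|\phi(w_i)-M\phi(a_i,x_i,z_i)\|^2+\lambda_1\|M\|^2 .
\end{equation}
The estimated feature is $\wh\psi(a,x,z)=\phi(a)\otimes\phi(x)\otimes\wh C\phi(a,x,z)$.

\medskip\noindent
\textbf{Stage 2.} Given an i.i.d.\ sample $\{(\tilde a_j,\tilde x_j,\tilde z_j,\tilde y_j)\}_{j=1}^{m_2}$, set
\begin{equation}\label{eq:stage2}
\wh\eta=\argmin_{f\in\Haxw}\ \frac1{m_2}\sum_{j=1}^{m_2}\big(\tilde y_j-\langle f,\wh\psi(\tilde a_j,\tilde x_j,\tilde z_j)\rangle\big)^2+\lambda_2\|f\|^2 .
\end{equation}
The two samples need not be independent of each other.

\begin{thm}\label{thm:kpv}
Let Assumptions \ref{ass:bounded}--\ref{ass:two} hold. For a fixed $\zeta>0$, let $m_1\ge m_2^{\zeta(c_1+1)/(c_1-1)}$ and
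\[
\lambda_1=m_1^{-1/(c_1+1)},\qquad \lambda_2=m_2^{-r},\qquad r=\min\Big\{\frac{\zeta}{c_2+1},\ \frac{b_2}{b_2c_2+1}\Big\}.
\]
Then, as $m_2\to\infty$,
\begin{equation}\label{eq:main}
\tilde R(\wh\eta)-\tilde R(\eta)+\lambda_2\|\wh\eta-\eta\|^2=O_p(\lambda_2^{c_2}).
\end{equation}
In particular, the excess risk $\tilde R(\wh\eta)-\tilde R(\eta)$ is
\begin{enumerate}
\item $O_p\big(m_2^{-\zeta c_2/(c_2+1)}\big)$ when $\zeta\le\frac{b_2(c_2+1)}{b_2c_2+1}$;
\item $O_p\big(m_2^{-b_2c_2/(b_2c_2+1)}\big)$ when $\zeta\ge\frac{b_2(c_2+1)}{b_2c_2+1}$.
\end{enumerate}
\end{thm}

The two cases are Theorem~2 of \citet{mastouri2021}. The second term of \eqref{eq:main} gives $\|\wh\eta-\eta\|^2=O_p(m_2^{-r(c_2-1)})$, which is their Theorem~7. The proof is in Appendices~\ref{app:lemma}--\ref{app:stage2}. It is unaffected by constant factors in $\lambda_1$, $\lambda_2$ or the bound on $m_1$.

Exponential inequalities are needed only if one wants logarithmic dependence on the confidence level. The same proof then gives the following; see Appendix~\ref{app:hp}.

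\begin{proposition}\label{prop:hp}
In the setting of Theorem~\ref{thm:kpv}, there is a constant $D$, depending only on $\kappa$, $c_Y$, $b_2$, $\beta_2$ and upper bounds for $\|G_1\|$ and $\|G_2\|$, with the following property. If $\delta\in(0,1)$ and $D\log(8/\delta)\lambda_2^{(c_2-1)/2}\le1$, then with probability at least $1-\delta$ the left side of \eqref{eq:main} is at most $D^2\log^2(8/\delta)\lambda_2^{c_2}$.
\end{proposition}

\subsection{Proxy Maximum Moment Restriction (PMMR)}

Put $B=\E[\phi(A,X,Z)\otimes\phi(A,X,W)]$ and $q=\E[Y\phi(A,X,Z)]$. Let $\wh B$ and $\wh q$ be the corresponding averages over $n$ i.i.d.\ observations. The PMMR estimator is
\begin{equation}\label{eq:pmmr}
\wh h=\argmin_{f\in\Haxw}\ \|\wh q-\wh Bf\|^2+\lambda\|f\|^2 .
\end{equation}
Expanding the first square gives the V-statistic used by \citet{mastouri2021}. The next result is their Theorem~3, with its regularity assumption written out.

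\begin{thm}\label{thm:pmmr}
Let Assumption~\ref{ass:bounded} hold. Let $h$ solve \eqref{eq:bridge}, with $h=(B^*B)^{\gamma/2}G$ for some $\gamma>0$ and $G\in\Haxw$. If $\lambda=n^{-\frac12\max(\frac{2}{\gamma+2},\frac12)}$, then
\[
\|\wh h-h\|=O_p\Big(n^{-\frac12\min(\frac{\gamma}{\gamma+2},\frac12)}\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:pmmr}.

\begin{remark}[The causal effect]
Let $\wh f$ be either estimator, and for KPV suppose that $\eta=h$. Let $\wh\beta(a)$ and $\wh\mu$ be the averages of $\wh f(a,X,W)$ and of $\phi(X)\otimes\phi(W)$ over $n_t$ i.i.d.\ points. Then
\[
\wh\beta(a)-\beta(a)=\langle\wh f-h,\phi(a)\otimes\wh\mu\rangle+\langle h,\phi(a)\otimes(\wh\mu-\E\wh\mu)\rangle,
\]
so $\sup_a|\wh\beta(a)-\beta(a)|\le\kappa^3\|\wh f-h\|+O_p(n_t^{-1/2})$. For PMMR this recovers Proposition~3 of \citet{mastouri2021}. For KPV it gives $O_p(m_2^{-r(c_2-1)/2}+n_t^{-1/2})$. Their Proposition~1 displays twice this exponent of $m_2$, but its proof uses the rate of $\|\wh\eta-\eta\|^2$ as a rate for $\|\wh\eta-\eta\|$. We do not claim the doubled exponent.
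\end{remark}

\subsection{Connection with Earlier Proofs}

The proof of \citet{mastouri2021} passes from $\wh\eta$ to $\eta$ through two intermediate objects: the ridge estimator with the true features, and its population version. This produces five error terms. They are bounded using the Stage~1 theorem of \citet{singh2019}, several concentration steps of \citet{caponnetto2007}, a Neumann series for the empirical inverse, and a separate bound on the norm of the first intermediate object. The resulting six-term rate is optimized by a theorem of \citet{szabo2016}. The RKHS norm requires a second pass through the argument.

All of this is replaced here by inequality \eqref{eq:self} below. It compares an estimator directly with its target, in a norm that contains both the excess risk and the RKHS error. It allows vector-valued responses, so Stage~1 is a special case. Nothing has to be optimized: the two entries of the minimum defining $r$ correspond to the two conditions \eqref{eq:conditions} of Lemma~\ref{lem:ridge}.

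The individual tools are classical. The effective dimension and the weighting by $(T+\lambda)^{-1/2}$ come from \citet{zhang2005} and \citet{caponnetto2007}. The closest argument we know is that of \citet{lin2017}, which contains the second moment bound in our Step~2. They combine it with a population ridge solution and a second-order expansion of the empirical inverse, a method that \citet{fang2020} carry over to two-stage distribution regression. Our identity \eqref{eq:identity} is a counterpart of the error representation of \citet{smale2007}, which has the empirical operator on the left. Absorbing a small perturbation is the usual alternative to a Neumann series in the theory of linear systems. The operator form of PMMR is that of \citet{mastouri2021}, who follow \citet{carrasco2007}. Our contribution is the arrangement, in which one absorption deals with sampling error, feature error and the norm of the estimator together.

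\citet{mourtada2022} avoid matrix concentration by a different route, through exchangeability and operator convexity. Their analysis assumes a correctly specified linear model. As they point out, its bias bound does not improve beyond order $\lambda$, whereas Theorem~\ref{thm:kpv} needs order $\lambda^{c}$ with $c>1$.

\section{Conclusion}

The rates of both kernel proximal estimators follow from their normal equations and second moments. For KPV, the hypothesis $c_1,c_2>1$ of the original theorem is exactly what makes the perturbation negligible. We have not addressed targets outside the RKHS, or whether a smaller first-stage sample would suffice.

\begin{thebibliography}{99}

\bibitem[Baquet and Van Bever(2026)]{baquet2026}
G.~Baquet and G.~Van Bever. Nonparametric instrumental kernel regression: The well- and misspecified setting under general link conditions. arXiv:2611.21391, 2026.

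\bibitem[Bozkurt et~al.(2025)]{bozkurt2025}
B.~Bozkurt, H.~Zenati, D.~Meunier, L.~Xu, and A.~Gretton. Density ratio-free doubly robust proxy causal learning. \emph{NeurIPS}, 2025. arXiv:2505.19807.

\bibitem[Caponnetto and De Vito(2007)]{caponnetto2007}
A.~Caponnetto and E.~De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7(3):331--368, 2007.

\bibitem[Carrasco et~al.(2007)]{carrasco2007}
M.~Carrasco, J.-P.~Florens, and E.~Renault. Linear inverse problems in structural econometrics: Estimation based on spectral decomposition and regularization. \emph{Handbook of Econometrics}, vol.~6B, 2007.

\bibitem[Fang et~al.(2020)]{fang2020}
Z.~Fang, Z.-C.~Guo, and D.-X.~Zhou. Optimal learning rates for distribution regression. \emph{Journal of Complexity}, 56, 2020.

\bibitem[Lin et~al.(2017)]{lin2017}
S.-B.~Lin, X.~Guo, and D.-X.~Zhou. Distributed learning with regularized least squares. \emph{JMLR}, 18, 2017. arXiv:1608.03339.

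\bibitem[Mastouri et~al.(2021)]{mastouri2021}
A.~Mastouri, Y.~Zhu, L.~Gultchin, A.~Korba, R.~Silva, M.~J.~Kusner, A.~Gretton, and K.~Muandet. Proximal causal learning with kernels: Two-stage estimation and moment restriction. \emph{ICML}, 2021. Numbering refers to the revised version of arXiv:2105.04544.

\bibitem[Meunier et~al.(2024)]{meunier2024}
D.~Meunier, Z.~Li, T.~Christensen, and A.~Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.

\bibitem[Miao et~al.(2018)]{miao2018}
W.~Miao, Z.~Geng, and E.~J.~Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem[Singh(2020)]{singh2020}
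R.~Singh. Kernel methods for unobserved confounding: Negative controls, proxies, and instruments. arXiv:2012.10315, 2020.

\bibitem[Singh et~al.(2019)]{singh2019}
R.~Singh, M.~Sahani, and A.~Gretton. Kernel instrumental variable regression. \emph{NeurIPS}, 2019. arXiv:1906.00232.

\bibitem[Smale and Zhou(2007)]{smale2007}
S.~Smale and D.-X.~Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constructive Approximation}, 26(2):153--172, 2007.

\bibitem[Szab\'o et~al.(2016)]{szabo2016}
Z.~Szab\'o, B.~K.~Sriperumbudur, B.~P\'oczos, and A.~Gretton. Learning theory for distribution regression. \emph{JMLR}, 17, 2016. arXiv:1411.2066.

\bibitem[Zhang(2005)]{zhang2005}
T.~Zhang. Learning bounds for kernel regression using effective data dimensionality. \emph{Neural Computation}, 17(9):2077--2098, 2005.

\end{thebibliography}

\appendix

\section{Kernel Proxy Variable}

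\subsection{Ridge regression with inexact features}\label{app:lemma}

Let $V$ and $Q$ be random elements of separable Hilbert spaces $\cH$ and $\cF$, both of norm at most $K$. Put
\[
T=\E[V\otimes V],\qquad g=\E[V\otimes Q],\qquad \cN(\lambda)=\Tr[(T+\lambda)^{-1}T].
\]
Let $(V_j,Q_j)_{j=1}^m$ be i.i.d.\ copies of $(V,Q)$. Let $\wh V_1,\dots,\wh V_m$ be arbitrary random elements of $\cH$, and set $\varepsilon=\max_j\|\wh V_j-V_j\|$. For a deterministic $\lambda=\lambda(m)>0$, let $\wh\theta$ minimize $\frac1m\sum_j\|Q_j-M^*\wh V_j\|^2+\lambda\|M\|^2$ over Hilbert--Schmidt operators $M:\cF\to\cH$. Setting the gradient to zero gives the normal equation
\[
(\wh T+\lambda)\wh\theta=\wh g,\qquad\text{where}\quad \wh T=\frac1m\sum_j\wh V_j\otimes\wh V_j,\quad \wh g=\frac1m\sum_j\wh V_j\otimes Q_j .
\]

\begin{lemma}\label{lem:ridge}
Suppose that $T\theta=g$ and $\theta=T^{(c-1)/2}G$, where $c\in(1,2]$ and $G:\cF\to\cH$ is Hilbert--Schmidt. Suppose that, as $m\to\infty$, we have $\lambda\to0$ and
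\begin{equation}\label{eq:conditions}
\cN(\lambda)/m=O(\lambda^c),\qquad \varepsilon^2=O_p(\lambda^{c+1}).
\end{equation}
Then $\|T^{1/2}(\wh\theta-\theta)\|^2+\lambda\|\wh\theta-\theta\|^2=O_p(\lambda^c)$.
\end{lemma}

\begin{proof}
Let $S=(T+\lambda)^{1/2}$, so that $\|S^{-1}\|_{\rm op}\le\lambda^{-1/2}$. Define
\[
e=\|S(\wh\theta-\theta)\|,\qquad \Delta=\|S^{-1}(\wh g-g)\|+\|S^{-1}(\wh T-T)\| .
\]
The quantity to be bounded is $e^2$.

\textbf{Step 1: the normal equation.} Since $(\wh T+\lambda)\wh\theta=\wh g$ and $T\theta=g$,
\begin{equation}\label{eq:identity}
(T+\lambda)(\wh\theta-\theta)=(\wh g-g)-(\wh T-T)\wh\theta-\lambda\theta .
\end{equation}
For $t\ge0$ we have $\lambda(t+\lambda)^{-1/2}t^{(c-1)/2}\le\lambda(t+\lambda)^{c/2-1}\le\lambda^{c/2}$, so $\|\lambda S^{-1}\theta\|\le\lambda^{c/2}\|G\|$. Also $\|\wh\theta\|\le\|\theta\|+\lambda^{-1/2}e$. Applying $S^{-1}$ to \eqref{eq:identity} and taking norms therefore gives
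\begin{equation}\label{eq:self}
e\le\Delta\big(1+\|\theta\|+\lambda^{-1/2}e\big)+\lambda^{c/2}\|G\| .
\end{equation}

\textbf{Step 2: the size of $\Delta$.} Replacing every $\wh V_j$ by $V_j$ moves $\wh g$ by at most $K\varepsilon$ and $\wh T$ by at most $(2K+\varepsilon)\varepsilon$. If $\Delta_0$ is the value of $\Delta$ after this replacement, then
\begin{equation}\label{eq:delta}
\Delta\le\Delta_0+(3K+\varepsilon)\varepsilon\lambda^{-1/2}.
\end{equation}
Each of the two terms of $\Delta_0$ is the norm of a centered average of $m$ i.i.d.\ copies of a variable $\xi$, namely $(S^{-1}V)\otimes Q$ or $(S^{-1}V)\otimes V$. Independent centered summands are orthogonal in mean, so each term has second moment at most
\[
\E\|\xi\|^2/m\le K^2\,\E\|S^{-1}V\|^2/m=K^2\cN(\lambda)/m .
\]
Markov's inequality, \eqref{eq:conditions} and \eqref{eq:delta} give $\Delta=O_p(\lambda^{c/2})$.

\textbf{Step 3: absorption.} Because $c>1$, the event $\lambda^{-1/2}\Delta\le\frac12$ has probability tending to one. On this event \eqref{eq:self} yields
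\begin{equation}\label{eq:absorbed}
e\le2(1+\|\theta\|)\Delta+2\lambda^{c/2}\|G\| .
\end{equation}
Hence $e=O_p(\lambda^{c/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kpv}: Stage 1}\label{app:stage1}

The choices of $m_1$, $\lambda_1$ and $\lambda_2$ give
\begin{equation}\label{eq:choices}
m_1^{-1}=\lambda_1^{c_1+1},\qquad \lambda_1^{c_1-1}\le m_2^{-\zeta}\le\lambda_2^{c_2+1},\qquad m_2^{-1}\le\lambda_2^{c_2+1/b_2}.
\end{equation}
Take $V=\phi(A,X,Z)$, $Q=\phi(W)$ and $\theta=C^*$, with exact features, so that $\varepsilon=0$. Then $T=T_1$, and $\wh\theta=\wh C^*$ by \eqref{eq:stage1}. Conditioning on $(A,X,Z)$ shows that $g=\E[V\otimes CV]=T_1C^*$. Moreover,
\[
\cN(\lambda_1)/m_1\le\Tr(T_1)/(\lambda_1m_1)\le\kappa^6\lambda_1^{c_1}.
\]
Lemma~\ref{lem:ridge} and \eqref{eq:choices} now give
\begin{equation}\label{eq:first}
\|\wh C-C\|^2=O_p(\lambda_1^{c_1-1})=O_p(\lambda_2^{c_2+1}).
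\end{equation}

\subsection{Proof of Theorem~\ref{thm:kpv}: Stage 2}\label{app:stage2}

Take $V=\psi(A,X,Z)$, $Q=Y\in\R$, $\theta=\eta$ and $\wh V_j=\wh\psi(\tilde a_j,\tilde x_j,\tilde z_j)$. Then $T=T_2$, and $\wh\theta=\wh\eta$ by \eqref{eq:stage2}. Since $\eta$ minimizes $\tilde R(f)=\E[Y^2]-2\langle f,g\rangle+\langle f,T_2f\rangle$, we have
\[
T_2\eta=g,\qquad \tilde R(\wh\eta)-\tilde R(\eta)=\|T_2^{1/2}(\wh\eta-\eta)\|^2 .
\]
It remains to check \eqref{eq:conditions}. The eigenvalue bound gives
\[
\cN(\lambda_2)=\sum_{k\ge1}\frac{l_k}{l_k+\lambda_2}\le\int_0^\infty\min\Big\{1,\frac{\beta_2t^{-b_2}}{\lambda_2}\Big\}\,dt=\frac{b_2}{b_2-1}\Big(\frac{\beta_2}{\lambda_2}\Big)^{1/b_2},
\]
so $\cN(\lambda_2)/m_2=O(\lambda_2^{c_2})$ by \eqref{eq:choices}. Almost surely, at every sample point,
\[
\wh\psi(a,x,z)-\psi(a,x,z)=\phi(a)\otimes\phi(x)\otimes(\wh C-C)\phi(a,x,z).
\]
Thus $\varepsilon\le\kappa^5\|\wh C-C\|$, and $\varepsilon^2=O_p(\lambda_2^{c_2+1})$ by \eqref{eq:first}. Lemma~\ref{lem:ridge} gives \eqref{eq:main}. The two cases of the theorem are the two possible values of $r$ in $\lambda_2^{c_2}=m_2^{-rc_2}$. \qed

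\subsection{Proof of Proposition~\ref{prop:hp}}\label{app:hp}

This subsection is not needed for either theorem. We use the following inequality \citep[Lemma 2]{smale2007}. If $\xi_1,\dots,\xi_m$ are i.i.d.\ copies of a Hilbert space valued $\xi$ with $\|\xi\|\le J$ almost surely, and $\delta'\in(0,1)$, then with probability at least $1-\delta'$,
\[
\Big\|\frac1m\sum_j\xi_j-\E\xi\Big\|\le\frac{2J\log(2/\delta')}{m}+\sqrt{\frac{2\,\E\|\xi\|^2\log(2/\delta')}{m}} .
\]
Put $L=\log(8/\delta)\ge1$ and $\tau=L\lambda_2^{(c_2-1)/2}\le1/D$. Write $\lesssim$ for an inequality up to a constant depending only on the quantities listed in the proposition. In both stages $\|\theta\|\le\max\{1,K\}\|G\|\lesssim1$.

Apply the inequality to the two averages in $\Delta_0$ in each stage, with $\delta'=\delta/4$ and $J=K^2\lambda^{-1/2}$. In both stages $\cN(\lambda)/m\lesssim\lambda^c$. Also $\lambda\le1$, so \eqref{eq:choices} gives $m^{-1}\lambda^{-1/2}\le\lambda^{c-1/2}\le\lambda^{c/2}$. Hence, with probability at least $1-\delta$, we have $\Delta_0\lesssim L\lambda^{c/2}$ in both stages. We work on this event.

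In Stage~1, \eqref{eq:choices} gives $\lambda_1^{-1/2}\Delta\lesssim L\lambda_1^{(c_1-1)/2}\le L\lambda_2^{(c_2+1)/2}\le\tau$. If $D$ is large enough, \eqref{eq:absorbed} applies and yields $\|\wh C-C\|\lesssim L\lambda_2^{(c_2+1)/2}$.

In Stage~2 it follows that $\varepsilon\lesssim L\lambda_2^{(c_2+1)/2}\le1$. By \eqref{eq:delta}, $\Delta\lesssim L\lambda_2^{c_2/2}=\tau\lambda_2^{1/2}$. If $D$ is large enough, \eqref{eq:absorbed} applies again and yields $e\le DL\lambda_2^{c_2/2}$. \qed

\section{Proxy Maximum Moment Restriction}\label{app:pmmr}

\begin{proof}[Proof of Theorem~\ref{thm:pmmr}]
Set $T=B^*B$, $g=B^*q$, $\wh T=\wh B^*\wh B$ and $\wh g=\wh B^*\wh q$. Multiplying \eqref{eq:bridge} by $\phi(A,X,Z)$ and taking expectations gives $Bh=q$, so $Th=g$. The normal equation of \eqref{eq:pmmr} is $(\wh T+\lambda)\wh h=\wh g$. Thus \eqref{eq:identity} holds with $\theta=h$ and $\wh\theta=\wh h$.

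Let $s=\min\{\gamma,2\}$. Then $n^{-1/2}=\lambda^{1+s/2}$, and $h=T^{s/2}G'$ with $G'=T^{(\gamma-s)/2}G$. Since $\wh B$ and $\wh q$ are averages of bounded i.i.d.\ variables, they are bounded, and their errors have second moments $O(1/n)$. We have $\wh g-g=\wh B^*(\wh q-q)+(\wh B-B)^*q$ and $\wh T-T=\wh B^*(\wh B-B)+(\wh B-B)^*B$. By Markov's inequality,
\[
\Delta':=\lambda^{-1}\big(\|\wh g-g\|+\|\wh T-T\|\big)=O_p(\lambda^{-1}n^{-1/2})=O_p(\lambda^{s/2}).
\]
Apply $(T+\lambda)^{-1}$ to \eqref{eq:identity}, and use $\lambda(t+\lambda)^{-1}t^{s/2}\le\lambda^{s/2}$ for $t\ge0$. This gives
\[
\|\wh h-h\|\le\Delta'\big(1+\|h\|+\|\wh h-h\|\big)+\lambda^{s/2}\|G'\| .
\]
With probability tending to one, $\Delta'\le\frac12$. Hence $\|\wh h-h\|=O_p(\lambda^{s/2})=O_p(n^{-s/(2s+4)})$, which is the stated rate.
\end{proof}

\end{document}
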